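# Minimax Policy Evaluation in Multi-Agent MDPs Under Probabilistic Agent Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

A central planner controls $N$ interacting agents, some of which may later leave, and must evaluate post-dropout policies from pre-dropout data. Fiscko, Kar and Sinopoli gave an importance sampling estimator for this problem, with a confidence bound that needs exponentially many samples in $N$. We show that the value identity behind that estimator can fail, and we determine the minimax sample complexity. Up to terms of lower order in $1/\varepsilon$, one pre-dropout trajectory of length
$$O\!\left(\frac{C+\chi\,t_{\rm rel}}{(1-\gamma)\,\varepsilon^2}\,\ln\frac1\delta\right)$$
gives the normalized robust value within $\varepsilon$ with probability $1-\delta$. Here $C$ measures the coverage of single-agent neighborhoods and $t_{\rm rel}$ is the relaxation time. The factor $\chi$ is an explicit function of the graph and the dropout probabilities, and is at most one when the dropped agents are marginalized jointly. A matching lower bound holds for every sufficiently large graph of bounded in-degree and all dropout probabilities up to $1/2$. Under joint marginalization, evaluating all $2^N$ realizations at once replaces $\ln(1/\delta)$ by $N+\ln(1/\delta)$, which is also optimal. For fixed local dimensions, a further logarithmic factor gives a near-optimal policy for every realization.

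## 1 Introduction

Power networks, vehicle fleets and sensor arrays consist of agents that respond to their neighbors and to the signals of a central planner (CP). Fiscko, Kar and Sinopoli [1] model such a system as a Markov decision process (MDP) whose transitions factor over the agents [2]. The joint state space is exponentially large, although each agent reacts to only a small part of it.

The membership of these systems changes over time. A CP that wants to prepare for the loss of agents must evaluate policies for a system that it has never observed, using data from the one it currently runs.

### 1.1 Agent Dropout

In the model of [1], which extends the single-agent dropout model of [3], agents leave independently with known probabilities. The survivors follow the original dynamics, with the missing states averaged under the pre-dropout stationary distribution. The *robust value* of a policy is its post-dropout value averaged over the set of survivors.

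The main result of [1, Theorem 5] is an exponential confidence bound for an importance sampling (IS) estimate of this value. It uses trajectories from every joint state, together with a trajectory whose length is at least quadratic in the number of joint states. We know of no later improvement.

More is known without dropout. Hallak et al. [4] obtain off-policy error bounds that are polynomial in the number of factors, using local coverage ratios like ours. Lu et al. [5] and Lu [6] obtain the sharp dependence on the discount factor when a generative model is available. These results concern the kernel that produced the data. A post-dropout kernel also involves the stationary distribution. That distribution need not factor, is observed only through dependent samples, and enters the value at every time step.

### 1.2 Main Contributions

We determine the statistical cost of this marginalization. Let $R_W$ be the number of independent stationary draws needed for one transition of the realization $W$. The cost is governed by
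$$\chi=\big(\mathbb E_W\sqrt{R_W}\big)^2 .$$

We first show that the estimator of [1] can be inconsistent, even with two agents (Proposition 1). We then give an estimator with the sample complexity stated in the abstract (Theorem 2). It uses no resets and does not need to know the behavior policy. It extends to all realizations and all policies at once (Theorem 3). Finally, we prove that the rate, including the factor $\chi$, is optimal for each graph and dropout vector in a broad range (Theorem 4).

Building artificial rollouts from stored transitions is an established idea [7]. Our queues are a per-agent version of those of Mandel et al. [8], and the recombination of independent factors appears in [9]. The new ingredient is a way to extract the dropped agents' states from one dependent trajectory at a cost of $O(t_{\rm rel})$ steps per draw. We combine it with a classical Monte Carlo rule, which runs a simulation with probability inversely proportional to the square root of its cost (see, e.g., [10]).

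Section 2 gives the model and Section 3 the estimation problems. Section 4 examines the robust value. Section 5 presents the estimator and its performance, and Section 6 proves the lower bounds.

## 2 Preliminaries

### 2.1 Multi-Agent MDPs

Agent $n\in\{1,\dots,N\}$ has a state $x_n$ in a set of size $S$ and receives an action $\alpha_n$ from a set of size at most $A$. A known directed graph $\mathcal G$, possibly with self-loops, gives it a parent set $pa(n)$ of size at most $\Delta$. The discount factor is $\gamma\in(0,1)$, and $\Gamma=1/(1-\gamma)$.

**Assumption 1.** The transitions and rewards have the form
$$p(x'\mid x,\alpha)=\prod_n p_n(x_n'\mid x_{pa(n)},\alpha_n),\qquad r(x,\alpha)=\sum_n r_n(x_n,\alpha_n).$$
The $p_n$ are unknown. The $r_n$ are known and nonnegative, and $r_{\max}=\max r>0$.

A *context* is a triple $u=(n,x_{pa(n)},\alpha_n)$, and $p(\cdot\mid u)$ is the corresponding law of $x_n'$. There are at most $NS^\Delta A$ contexts.

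**Assumption 2.** The CP observes one trajectory, from an arbitrary initial state, under a stationary behavior policy $\pi$. The resulting state chain $P$ is irreducible and aperiodic.

Let $\mu$ be the stationary distribution of $P$. We also write $\mu(u)$ for the stationary probability that context $u$ occurs at a given time.

### 2.2 Mixing and Relaxation

Let $d(t)=\max_x d_{TV}(P^t(x,\cdot),\mu)$, and let $t_{\rm mix}$ be the least $t\ge1$ with $d(t)\le1/4$. The function $d$ is nonincreasing, and $d(\ell\,t_{\rm mix})\le2^{-\ell}$ for integers $\ell\ge0$ [11].

Call a Markov kernel $Q$ *contracting* if $\|Qf\|\le\|f\|/2$ for every mean-zero $f$, in $L^2$ of its invariant law. The *relaxation time* $t_{\rm rel}$ is the least $t\ge1$ for which $P^t$ is contracting. We do not assume reversibility.

## 3 Problem Statement

### 3.1 Probabilistic Agent Dropout

Agent $n$ survives with known probability $\beta_n$, independently of the others. Write $B=(\beta_n)_n$, and let $W\in\{0,1\}^N$ indicate the survivors. Only survivors receive actions and earn rewards. Fix a partition of the agents into *cells*.

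**Assumption 3.** At each post-dropout step, every cell draws a fresh, independent *phantom* state $z\sim\mu$. Each survivor then moves according to $p_n$, reading its surviving parents from the current state and its dropped parents from the phantom of its cell.

Every partition gives the single-agent marginals required in [1, Eq. (9)]. A single cell gives the joint kernel of [1, Eq. (10)], which we call the *joint model*. Singleton cells give the *agentwise model*, in which the survivors remain transition independent.

A target policy $\phi$ specifies a policy for each $W$. These may be centralized, randomized and history dependent. Let $V^\phi(x\mid W)$ be the discounted value when the survivors start from their coordinates of $x$. We use the normalized values
$$v^\phi(x\mid W)=\frac{V^\phi(x\mid W)}{\Gamma r_{\max}}\in[0,1],\qquad v_R^\phi(x)=\mathbb E_W\,v^\phi(x\mid W).$$

**Problem 1:** Estimate $v^\phi(x\mid W)$ for a given $W$.

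**Problem 2:** Estimate the robust value $v_R^\phi(x)$.

Problem 1 is the case $B\in\{0,1\}^N$ of Problem 2.

**Definition 1.** A cell is *exposed* if it contains a survivor with a dropped parent. Let $R_W$ be the number of exposed cells, and set
$$\chi=\big(\mathbb E_W\sqrt{R_W}\big)^2,\qquad \bar R=\max\Big\{1,\max_{W:\,\mathbb P(W)>0}R_W\Big\}.$$

In the joint model, $\bar R=1$ and $\chi$ is the squared probability that some survivor loses a parent. In the agentwise model, $\chi$ can be of order $N$.

Given $\phi$, $x$ and $B$, define the post-dropout occupancy
$$\nu(u)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(\text{context }u\text{ is used at step }t)\le1,$$
where the probability includes $W$ and the phantoms. Let $\mathcal U$ be a set of contexts containing the support of $\nu$.

**Assumption 4.** $\sigma:=\min_{u\in\mathcal U}\mu(u)>0$.

The *local concentrability* is $C=\max_{u\in\mathcal U}\nu(u)/\mu(u)\le1/\sigma$. For example, suppose all local transition probabilities are at least $p_{\min}$, and $\pi$ gives each local action probability at least $\pi_{\min}$. Then $\sigma\ge p_{\min}^\Delta\pi_{\min}$, regardless of $N$.

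### 3.2 Policy Importance Sampling

The *robust MDP* of [1] has the pre-dropout transitions and the reward $\sum_n\beta_nr_n$. Let $J^\phi$ be its value function, with $\phi$ extended to all agents. Theorems 1 and 2 of [1] assert that
$$\mathbb E_W V^\phi(x\mid W)=\mathbb E_W\,\mathbb E_{z\sim\mu}\,J^\phi(x_W,z_{-W}),\tag{1}$$
where the dropped coordinates of the initial state are taken from $z$.

The estimator of [1] replaces $J^\phi$ in (1) by an IS estimate and $\mu$ by an empirical distribution. For normalized error $\varepsilon$, its confidence bound requires a trajectory of length at least of order $t_{\rm mix}S^{2N}\varepsilon^{-2}\ln(1/\delta)$. It also requires trajectories from each of the $S^N$ states. Their number scales with the square of the largest IS-weighted return, which can be exponential in $N$ times the horizon.

## 4 Robust MDP

### 4.1 Failure of the Reduction

The right side of (1) draws the dropped agents from $\mu$ once. The marginalized kernel draws them again at every step. The two procedures can give different values.

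**Proposition 1. (Inconsistency of the Reduction)** For every $\gamma$, identity (1) fails for a system with two binary agents, one action and positive transition probabilities. The normalized error can be arbitrarily close to $(1-\beta_1)\gamma^2/(2+2\gamma)$.

*Proof.* Let the states be $\pm1$, fix $\lambda\in(0,1)$, and set
$$\mathbb E[x_1'\mid x]=\lambda x_1,\qquad \mathbb E[x_2'\mid x]=\lambda x_1x_2,\qquad r_1=0,\qquad r_2=\tfrac12(1+x_2).$$
The stationary distribution is uniform. Take $\beta_1<1$ and $\beta_2=1$, and start from $x_2=1$. The realization without dropout contributes equally to both sides of (1).

If agent 1 drops, then $x_2$ is uniform at all positive times. The true value is therefore $\Gamma/2+1/2$.

In the pre-dropout chain with $x_{0,1}$ uniform, $\mathbb E x_{t,2}=\lambda^t\,\mathbb E\prod_{s<t}x_{s,1}$. For odd $t$ this vanishes by symmetry. For even $t$ it equals $\lambda^{3t/2}$, because the products $x_{2i,1}x_{2i+1,1}$ are independent with mean $\lambda$. The corresponding term on the right of (1) is thus $\Gamma/2+1/(2-2\gamma^2\lambda^3)$. Subtract the true value, multiply by $(1-\beta_1)/\Gamma$, and let $\lambda\to1$. ∎

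All IS weights equal one in this example, so the estimator of [1] converges to the right side of (1). Hence Theorems 4 and 5 of [1] do not hold in general as statements about the post-dropout value.

### 4.2 Value Theorem

We replace (1) by a randomized representation. Fix a horizon $H\ge1$ and a parameter $\rho>0$. Put $a(W)=\min\{1,\rho/\sqrt{R_W}\}$, with $a(W)=1$ when $R_W=0$.

A *plan* is a triple $\Theta=(W,L,I)$, drawn as follows.

- $W$ has the dropout distribution.
- $L=\min\{L',H\}$, where $L'$ is independent of $(W,I)$ and $\mathbb P(L'=t)=(1-\gamma)\gamma^t$ for $t\ge0$.
- Given $W$, the variable $I$ is Bernoulli with mean $a(W)$.

If $I=1$, the *rollout* of the plan runs realization $W$ from $x$ under $\phi$ for $L$ transitions. It returns the survivors' reward at time $L$ divided by $r_{\max}a(W)$. If $I=0$, it does nothing and returns $0$.

Let $Y$ be the returned number and $D_u$ the number of times context $u$ is used. The rollout needs $M=ILR_W$ phantoms.

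**Theorem 1. (Value of the Expected System)** Let $0<\varepsilon\le1$ and $\rho\ge\max\{\sqrt\chi,\varepsilon\sqrt{\bar R}\}$. Then:

1. $|\mathbb EY-v_R^\phi(x)|\le\gamma^H$, $\;0\le Y\le1/\varepsilon$, and $\mathbb EY^2\le2$.
2. $D_u\le H$ and $\mathbb ED_u\le\Gamma\nu(u)$.
3. $\mathbb E\exp\big(M/(2\Gamma\bar R)\big)\le\exp(\rho^2/\bar R)$.

*Proof.* Given $W$, the factor $I/a(W)$ has mean one. With $L'$ in place of $L$, the mean of $Y$ would be exactly $v_R^\phi(x)$, and $\mathbb P(L\ne L')\le\gamma^H$. Next, $1/a(W)=\max\{1,\sqrt{R_W}/\rho\}\le1/\varepsilon$, and
$$\mathbb EY^2\le\mathbb E[1/a(W)]\le1+\sqrt\chi/\rho\le2 .$$

A context is used at most once per step. Given $W$, step $t$ is performed with probability at most $\gamma^{t}$, independently of the path. This proves the second claim.

For the third, let $s=1/(2\Gamma)$. Since $\gamma e^s\le\gamma/(1-s)\le\gamma+s$, we have $\mathbb Ee^{sL}\le(1-\gamma)/(1-\gamma e^s)\le2$. The variable $y=IR_W/\bar R$ lies in $[0,1]$ and is independent of $L$. By convexity,
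$$\mathbb Ee^{syL}\le1+\mathbb Ey\,(\mathbb Ee^{sL}-1)\le1+\rho\sqrt\chi/\bar R\le e^{\rho^2/\bar R}.\qquad∎$$

Thus $Y$ has bounded variance, while a rollout uses only $O(\Gamma\rho^2)$ phantoms on average. It remains to produce rollouts from pre-dropout data.

## 5 Model-Free Policy Evaluation

### 5.1 Method

The estimator takes a trajectory with $3T$ transitions and the parameters $K,H,\rho$. Let $\bar M=\bar RH$.

1. **Queues.** For $T\le t<2T$ and every agent $n$, append $x_{t+1,n}$ to the queue of that agent's context at time $t$.

2. **Plans.** Draw $K$ independent plans, and order them so that their phantom counts satisfy $M_1\ge\dots\ge M_K$. Put
$$M_{\rm tot}=\sum_kM_k,\qquad g=\Big\lfloor\frac{T}{2\max\{1,M_{\rm tot}\}}\Big\rfloor,\qquad g_0=\Big\lfloor\frac T{2\bar M}\Big\rfloor .$$

3. **Tracks.** Start at time $2T$. For $j=1,\dots,M_1$ in turn, skip $g_0$ steps. Then record states $z_{1,j},z_{2,j},\dots$ at spacing $g$, one for each $k$ with $M_k\ge j$. These states form *track* $j$. All tracks together use at most $\bar Mg_0+M_{\rm tot}\,g\le T$ steps.

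4. **Rollouts.** Run the $K$ rollouts in order. Rollout $k$ uses $z_{k,1},\dots,z_{k,M_k}$ as its phantoms. Each survivor moves to the first unread entry in the queue of its context.

The estimate $\hat v$ is the average of the $K$ returned numbers. If a queue runs out, set $\hat v=0$.

The phantoms within one rollout lie on different tracks, so they are far apart in time and nearly independent. Different rollouts may be dependent, but we show that this costs only a constant factor.

### 5.2 Performance

We use two known facts and include short proofs. Part (a) of the first is the tensorization of maximal correlation [12].

**Lemma 1.**
(a) A tensor product of contracting kernels is contracting.
(b) $P^t$ is contracting for all $t\ge t_{\rm rel}$, and $t_{\rm rel}\le4t_{\rm mix}$.
(c) The $(t_{\rm rel}+1)$-step kernel of the chain $(x_t,\alpha_t)$ is contracting.

*Proof.* (a) Split the $L^2$ space of each factor into constants and mean-zero functions. The product space then splits into orthogonal invariant summands. On a summand with $i$ mean-zero factors, the kernel has norm at most $2^{-i}$.

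(b) The first claim holds because $P$ preserves means and does not increase $L^2$ norms. The operator $f\mapsto P^tf-\mu(f)$ has norm at most $2$ on $L^1(\mu)$ and at most $2d(t)$ on $L^\infty$. By interpolation its $L^2$ norm is at most $2\sqrt{d(t)}$, and $d(4t_{\rm mix})\le1/16$.

(c) This kernel is $P^{t_{\rm rel}}$ composed on each side with a conditional expectation. ∎

The second fact is a Bernstein inequality for Markov chains. A sharper form is in [13], and the proof below follows the approach of [14].

**Lemma 2.** Let $(Z_k)$ be a stationary chain with a contracting kernel $Q$. Let $f_1,\dots,f_K$ have mean zero and satisfy $|f_k|\le1$. For $|s|\le1/8$,
$$\mathbb E\exp\Big(s\sum_kf_k(Z_k)\Big)\le\exp\Big(7s^2\sum_k\|f_k\|^2\Big).$$

*Proof.* Let $\psi_{K+1}=1$ and $\psi_k=e^{sf_k}Q\psi_{k+1}$. Let $a_k$ be the mean of $\psi_k$, and put $b_k=\|Q\psi_k-a_k\|$. The left side equals $a_1$.

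Put $y=|s|\,\|f_k\|$ and $\zeta=e^{sf_k}-1$. Then $\mathbb E\zeta\le y^2$, $\|\zeta\|\le2y$ and $|\zeta|\le1/4$. We can write $\psi_k=(1+\zeta)(a_{k+1}+h)$, where $h$ has mean zero and norm $b_{k+1}$. Hence
$$a_k\le(1+y^2)a_{k+1}+2yb_{k+1},\qquad b_k\le\tfrac12\|\psi_k-a_{k+1}\|\le ya_{k+1}+\tfrac58b_{k+1}.$$
So $(a_k,\sqrt2b_k)$ is bounded entrywise by the image of $(a_{k+1},\sqrt2b_{k+1})$ under
$$\begin{pmatrix}1+y^2&\sqrt2\,y\\ \sqrt2\,y&5/8\end{pmatrix}.$$
This symmetric nonnegative matrix has norm at most $1+7y^2$, because $2\sqrt2\,yab\le\frac{16}3y^2a^2+\frac38b^2$. Iterate from $(a_{K+1},b_{K+1})=(1,0)$. ∎

**Theorem 2. (Performance of the Estimate of the Robust Value)** Let $0<\varepsilon\le1/2$, $\rho\ge\max\{\sqrt\chi,\varepsilon\sqrt{\bar R}\}$ and $T\ge8K\Gamma\max\{C,\rho^2t_{\rm rel}\}$. Then
$$\begin{aligned}\mathbb P\big(|\hat v-v_R^\phi(x)|>\varepsilon+\gamma^H\big)\le{}&3e^{-K\varepsilon^2/64}+(\bar M+1)\,d(g_0)\\&+|\mathcal U|\big(e^{-\sigma T/(32H)}+e^{-\sigma T/(224t_{\rm rel})}\big).\end{aligned}\tag{2}$$

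In particular, let $\delta\le1/2$ and choose
$$H=\lceil\Gamma\ln(2/\varepsilon)\rceil,\qquad K=\lceil256\,\varepsilon^{-2}\ln(9/\delta)\rceil,\qquad\rho=\max\{\sqrt\chi,\varepsilon\sqrt{\bar R}\}.$$
There is a universal constant $c_1$ such that $|\hat v-v_R^\phi(x)|\le\varepsilon$ with probability at least $1-\delta$ whenever
$$T\ge c_1\left[\frac{\Gamma\,(C+\chi\,t_{\rm rel})}{\varepsilon^2}\ln\frac1\delta+\frac{H+t_{\rm rel}}{\sigma}\ln\frac{|\mathcal U|}\delta+\bar RH\,t_{\rm mix}\ln\frac{\bar RH}\delta\right].\tag{3}$$

*Proof.* **Step 1: infinite queues.** We use the array representation of a Markov chain [15]. For each context $u$, take an independent infinite i.i.d. sequence with law $p(\cdot\mid u)$. Generate the transitions at times $T,\dots,2T-1$ by giving each agent the first unread element for its context. Generate all other transitions with separate randomness. The trajectory has the correct law, and each queue is a prefix of its sequence.

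Let $\tilde v$ be the estimate obtained by replaying the infinite sequences. Let $D_u^{\rm tot}$ be the number of elements it reads from sequence $u$. Since $\mu$ has full support, no context outside $\mathcal U$ is requested. Thus $\hat v=\tilde v$ provided that, for all $u\in\mathcal U$,
$$D_u^{\rm tot}\le\mu(u)T/2\le\text{length of queue }u.\tag{4}$$

**Step 2: independent tracks.** By Theorem 1(3) and Markov's inequality,
$$\mathbb P(M_{\rm tot}>4K\Gamma\rho^2)\le e^{-K\rho^2/\bar R}\le e^{-K\varepsilon^2}.$$
Outside this event, either no phantom is needed or $g\ge t_{\rm rel}$.

Define an *ideal experiment* as follows. Given the plans, there are $\bar M$ independent stationary tracks of length $K$, each with kernel $P^{\max\{g,t_{\rm rel}\}}$. They are independent of the infinite sequences.

In the real experiment, condition on the plans, the sequences, and the trajectory up to the beginning of a skip. The first state of the next track has a law within $d(g_0)$ of $\mu$, and the track continues with kernel $P^g$. Couple the tracks one at a time with the ideal ones. It follows that any event determined by the rollouts of $\tilde v$ has real probability at most its ideal probability plus
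$$e^{-K\varepsilon^2}+\bar M\,d(g_0).\tag{5}$$

**Step 3: concentration in the ideal experiment.** An unread element of sequence $u$ is a fresh draw from $p(\cdot\mid u)$. We may therefore represent rollout $k$ as a fixed function of its plan $\Theta_k$, the vector $Z_k=(z_{k,1},\dots,z_{k,\bar M})$, and an independent seed $\omega_k$.

Given the plans, $Z_k\sim\mu^{\otimes\bar M}$, so each rollout has exactly the conditional law described in Section 4.2. By Lemma 1(a,b), the chain $(Z_k,\omega_k)_k$ is stationary and contracting.

Let $F\in[0,1]$ be a statistic of a rollout, with value $F_k$ on rollout $k$. Let $\mathsf m(\Theta)$ and $\mathsf v(\Theta)\le1/4$ be its conditional mean and variance given the plan. For $|s|\le1/8$, put
$$X(\Theta)=s\big(\mathsf m(\Theta)-\mathbb EF\big)+7s^2\mathsf v(\Theta).$$
By Lemma 2, the conditional expectation of $\exp(s\sum_k(F_k-\mathbb EF))$ given the plans is at most $\prod_ke^{X(\Theta_k)}$. This product does not depend on the order of the plans, which were i.i.d. before sorting. Since $|X|\le1$,
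$$\mathbb Ee^X\le1+\mathbb EX+\mathbb EX^2\le1+7s^2\mathbb E\mathsf v+2s^2\operatorname{Var}\mathsf m+98s^4\mathbb E\mathsf v^2\le1+8s^2\operatorname{Var}F .$$
Consequently,
$$\mathbb E\exp\Big(s\sum_k(F_k-\mathbb EF)\Big)\le\exp\big(8s^2K\operatorname{Var}F\big).\tag{6}$$

Apply (6) to $F=\varepsilon Y$, whose variance is at most $2\varepsilon^2$, with $s=\pm1/32$. This gives
$$\mathbb P(|\tilde v-\mathbb EY|>\varepsilon)\le2e^{-K\varepsilon^2/64}.\tag{7}$$

Next apply (6) to $F=D_u/H$ with $s=1/8$. Here $\operatorname{Var}F\le\mathbb EF$ and $K\,\mathbb EF\le K\Gamma C\mu(u)/H\le\mu(u)T/(8H)$. Therefore
$$\mathbb P\big(D_u^{\rm tot}>\mu(u)T/2\big)\le\exp\Big(\frac{K\,\mathbb EF}4-\frac{\mu(u)T}{16H}\Big)\le e^{-\sigma T/(32H)}.\tag{8}$$

**Step 4: queue lengths.** At a total cost of $d(T)\le d(g_0)$ in probability, we may assume $x_T\sim\mu$. Split the times $T,\dots,2T-1$ into residue classes modulo $b=t_{\rm rel}+1$.

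By Lemma 1(c), Lemma 2 applies on each class to $f=\mu(u)-\mathbf 1\{u\text{ occurs}\}$, which has $\|f\|^2\le\mu(u)$. Hölder's inequality over the classes gives
$$\mathbb E\exp\Big(\frac sb\sum_tf(x_t,\alpha_t)\Big)\le\exp\big(7s^2\mu(u)T/b\big).$$
Take $s=1/28$. Queue $u$ is shorter than $\mu(u)T/2$ with probability at most
$$e^{-\mu(u)T/(112b)}\le e^{-\sigma T/(224t_{\rm rel})}.$$
A union bound over $\mathcal U$, together with (4), (5), (7), (8) and Theorem 1(1), proves (2).

**Step 5: sample size.** Apply (2) with $\varepsilon/2$ in place of $\varepsilon$. The stated parameters give $\gamma^H\le\varepsilon/2$ and make the first term at most $\delta/3$. We have $K\rho^2=O\big((\chi\varepsilon^{-2}+\bar R)\ln(1/\delta)\big)$ and $\Gamma t_{\rm rel}\le4Ht_{\rm mix}$. So for large $c_1$, condition (3) implies the hypothesis on $T$. It also makes each of the other two terms of (2) at most $\delta/3$. ∎

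Theorem 2 solves Problems 1 and 2. The last two terms of (3) grow only polylogarithmically in $1/\varepsilon$. In the joint model, $\chi\le1$, so the leading term has no explicit dependence on $N$. It involves the relaxation time, which can stay bounded while the mixing time grows with $N$.

**Remark 1.** Suppose resets are allowed, as in [1], and $\pi$ gives each local action probability at least $\pi_{\min}$. The queues can then be filled by $T$ independent transitions from uniformly random states. The same proof gives (3) with both $C$ and $1/\sigma$ replaced by $S^\Delta/\pi_{\min}$.

**Remark 2.** The improvement persists if the right side of (1) is taken as the quantity of interest. A rollout then uses one phantom for its initial state, moves all $N$ agents, and has $a\equiv1$. With $\nu$ defined for this process, the proof gives (2) with $\bar M=1$ whenever $T\ge\max\{8K\Gamma C,\,2Kt_{\rm rel}\}$.

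### 5.3 Policy Design

We now work in the joint model and let $\mathcal U$ be the set of all contexts. Let $T_*(\varepsilon,\delta)$ be the right side of (3) with $C=1/\sigma$ and $\chi=\bar R=1$. Part (b) below uses Yatracos' minimum distance method [16].

**Theorem 3. (All Realizations and All Policies)** Let $0<\varepsilon,\delta\le1/2$.

(a) Fix $\phi$. If $T\ge T_*\big(\varepsilon,\delta(S+1)^{-N}\big)$, then with probability at least $1-\delta$ the estimates of $v^\phi(x\mid W)$ are within $\varepsilon$ for all $W$ and $x$.

(b) Suppose $\pi$ is known, and put $\Lambda=\lceil2\Gamma NS(T+1)/\varepsilon\rceil$. If $T\ge T_*\big(\varepsilon,\delta(\Lambda+1)^{-2S|\mathcal U|}\big)$, then one can select a model whose values $\bar v$ satisfy, with probability at least $1-\delta$,
$$\sup_{\phi,W,x}\big|\bar v^\phi(x\mid W)-v^\phi(x\mid W)\big|\le6\varepsilon .$$

*Proof.* (a) There are $(S+1)^N$ pairs $(W,x_W)$. Apply Theorem 2 to each, reusing the trajectory, and take a union bound.

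(b) A *candidate* is a family of local kernels whose entries are multiples of $1/\Lambda$. Its phantom distribution is the law of its own pre-dropout chain under $\pi$ at time $T$, started from a fixed state. There are at most $(\Lambda+1)^{S|\mathcal U|}$ candidates. Define the distance between two models as the supremum, over triples $(\phi,W,x)$, of the absolute difference of their normalized values.

Round each true local distribution to the grid, with total variation error at most $S/\Lambda$. Call the resulting candidate $\mathcal M^\circ$. By coupling, its phantom distribution is within $d(T)+TNS/\Lambda$ of $\mu$. Its post-dropout kernels are therefore within $d(T)+(T+1)NS/\Lambda$ of the true ones.

A second coupling, over a geometric number of steps, bounds the distance from $\mathcal M^\circ$ to the truth by $\Gamma d(T)+\varepsilon/2$. For large $c_1$ we have $T\ge2Ht_{\rm mix}$, so $d(T)\le e^{-H}\le\varepsilon/(2\Gamma)$. The distance is thus at most $\varepsilon$.

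For every pair of candidates, fix a triple that attains their distance up to $\varepsilon$. This list does not depend on the data. By Theorem 2, all its true values are estimated within $\varepsilon$ with probability at least $1-\delta$.

Select the candidate whose largest discrepancy from these estimates is smallest. The discrepancy of $\mathcal M^\circ$ is at most $2\varepsilon$, so the same holds for the selected candidate. The two differ by at most $4\varepsilon$ on the list and hence are at distance at most $5\varepsilon$. The triangle inequality finishes the proof. ∎

On the event in (b), a policy that is optimal for the selected model within any class is $12\varepsilon$-optimal within that class for the true system. This holds for every realization, and for the robust criterion with every $B$. For fixed $S$, $A$ and $\Delta$, the leading term of the sample size is $N\Gamma(\sigma^{-1}+t_{\rm rel})\varepsilon^{-2}$, up to a logarithmic factor. The guarantee is statistical, since the selection step takes exponential time.

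## 6 Lower Bounds

Fix $\Delta\ge1$. Let $\mathfrak M(\mathcal G,\kappa,\tau)$ be the class of systems and behavior policies on $\mathcal G$ with $S=8$, $A=16\Delta$, positive transition probabilities, and
$$\mu(u)\ge1/\kappa\ \text{ for every context }u,\qquad t_{\rm rel}\le\tau,\qquad t_{\rm mix}\le\tau\lceil\ln4N\rceil .$$
These systems are ergodic under every stationary policy, as assumed in [1]. They satisfy $C\le1/\sigma\le\kappa$.

An estimator observes $T$ transitions and knows everything except the $p_n$. It must have error at most $\varepsilon$ with probability at least $1-\delta$, for every member of the class, every target policy and all initial states.

**Theorem 4. (Minimax Optimality)** There is a constant $c>0$, depending only on $\Delta$, with the following property. Let $\mathcal G$ be any graph of in-degree at most $\Delta$, with any partition into cells. Suppose that $\gamma\ge1/2$, $N\ge c^{-1}\ln(2\Gamma)$, $\kappa\ge1/c$, $\varepsilon\le c$, $\delta\le1/8$, and that $\tau\ge4$ is an integer.

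(a) For every $B\in[1/2,1]^N$, estimating $v_R^\phi(x)$ requires
$$T\ge c\Big(\frac{\Gamma\kappa}{\varepsilon^2}+\kappa\tau\Big)\ln\frac1\delta .$$
If $\varepsilon\le c\sqrt{\chi/\bar R}$, it also requires
$$T\ge c\,\frac{\Gamma\chi\tau}{\varepsilon^2}\ln\frac1\delta .$$

(b) In the joint model, suppose $\mathcal G$ has at least $N/4$ vertex-disjoint edges that are not loops. Estimating $v^\phi(x\mid W)$ for all $W$ simultaneously requires
$$T\ge c\,\frac{\Gamma(\kappa+\tau)}{\varepsilon^2}\Big(N+\ln\frac1\delta\Big).$$

### 6.1 Hard Systems

All bits take the values $\pm1$. An agent's state consists of three bits: a *beacon*, a *sensor* and a *memory*. Its action consists of four bits (a beacon command, a memory command, a probe and a payoff) and a pointer in $\{1,\dots,\Delta\}$ that selects a parent. Its reward is the indicator that the payoff is $+1$, so $r_{\max}=N$.

Put $\lambda=4/\tau$. Given the context, the three state bits are updated independently as follows.

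- The memory equals its command with probability $1-\eta$, for a small $\eta>0$.
- A *fast* beacon has mean equal to half its command.
- A *slow* beacon with mean $\theta$ repeats its previous value with probability $1-\lambda$, and is otherwise redrawn with mean $\theta$. If the agent has no self-loop, it takes the value to repeat from the beacon command, which $\pi$ sets equal to the current beacon.
- In *probing mode*, the sensor of agent $n$ has mean $\theta_n$ if the probe is $+1$, and mean $0$ otherwise.
- In *reading mode*, let $b$ be the beacon of the selected parent. The sensor has mean $b/8$ if that beacon is slow and $b/2$ if it is fast. It is uniform if there is no parent.

Unless stated otherwise, beacons are fast and $\pi$ draws the action components independently and uniformly. Some agent has out-degree at most $\Delta$. Call it agent 1, and let agent 2 be another agent that is not its child. With a parameter $q\le1/4$ chosen below, we use four families.

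- **I.** Sensors are in probing mode, and $\pi$ sets each probe to $+1$ with probability $q$.
- **II.** Sensors are in reading mode, and beacon 1 is slow with mean $\theta$. Under $\pi$, the other agents' beacon commands have mean equal to half the current value of beacon 1.
- **III.** Sensors are in probing mode, and beacon 1 is slow with mean $2q-1$. Under $\pi$, the probe of agent 2 equals beacon 1.
- **IV.** Sensors are in reading mode. For disjoint edges $m_i\to n_i$, beacon $m_i$ is slow with mean $\theta_i$.

All parameters $\theta,\theta_n,\theta_i$ lie in $[-1/2,1/2]$. We check that these systems belong to the class.

*Coverage.* Under $\pi$, the slow beacons are independent autonomous chains. Each of their values has stationary probability at least $1/4$, or at least $q$ in family III. Fast beacons and sensors take each value with conditional probability at least $1/4$. Memories are uniform and independent of the other bits. No context contains the same slow beacon in both its state and its action. Hence $\mu(u)\ge c_0q$ for some $c_0=c_0(\Delta)>0$. We set $q=1/(c_0\kappa)$.

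*Mixing.* The state at time $t\ge2$ depends on the state at time $t-2$ only through the slow beacons. By the tensorization argument of Lemma 1(a), $P^t$ has norm at most $(1-\lambda)^{t-2}$ on mean-zero functions. By coupling, $d(t)\le N(1-\lambda)^{t-2}$. These give the required bounds on $t_{\rm rel}$ and $t_{\rm mix}$.

Call $W$ *large* if at least $N/4$ agents survive. The next lemma turns a small bias in the sensors into a difference in value.

**Lemma 3.** Let $W$ be large and $\eta=0$. Suppose that, with fixed probes and pointers, $j\ge1$ surviving sensors take values with mean $\theta$ that are independent across sensors and across times $t\ge1$. There is a stationary policy, not depending on $\theta$, whose normalized value $v(\theta)$ from the all-ones state satisfies
$$v(\theta)-v(-\theta)\ge\theta\sqrt{j\Gamma}/280\qquad\text{for }0\le\theta\le(j\Gamma)^{-1/2}.$$

*Proof.* Choose an integer $\ell$ such that $\omega=2\pi/2^\ell$ satisfies $\frac12<\omega\sqrt{j\Gamma}\le1$. The assumption on $N$ gives $\ell\le N/4$.

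The policy keeps a counter modulo $2^\ell$ in $\ell$ surviving memories. At time $t$ it adds the $j$ sensors to the counter, obtaining $s_t$, and writes $s_t$ back. The encoding is chosen so that $s_0=0$. Each survivor's payoff is set to $+1$ with probability $(1+\sin\omega s_t)/2$.

Let $\zeta=\cos\omega+i\theta\sin\omega$, so that $\mathbb Ee^{i\omega s_t}=\zeta^{jt}$. If $f\ge1/4$ is the fraction of survivors, then
$$v(\theta)-v(-\theta)=f\operatorname{Im}\frac{1-\gamma}{1-\gamma\zeta^j}=\frac{f\gamma\operatorname{Im}\zeta^j}{\Gamma\,|1-\gamma\zeta^j|^2}.$$
For the denominator,
$$|1-\gamma\zeta^j|\le1/\Gamma+j(\omega^2/2+\theta\omega)\le5/(2\Gamma).$$
For the numerator, $|\zeta|^j\ge1-j\omega^2/2\ge3/4$. Moreover, $\arg\zeta=\arctan(\theta\tan\omega)$ lies in $[\pi\theta\omega/4,\,2\theta\omega]$, so $j\arg\zeta\le1$. It follows that
$$\operatorname{Im}\zeta^j\ge\tfrac34\cdot\tfrac2\pi\cdot\tfrac\pi4\,j\theta\omega\ge\tfrac3{16}\,\theta\sqrt{j/\Gamma}.$$
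With $\gamma\ge1/2$, the difference in value is at least $\frac3{800}\theta\sqrt{j\Gamma}$. ∎

### 6.2 Proof of Theorem 4

We evaluate at the all-ones state. On realizations where we do not use Lemma 3, the target policy sets every payoff to $-1$. Values are continuous in $\eta$, so a gap of $3\varepsilon$ at $\eta=0$ remains larger than $2\varepsilon$ for small $\eta>0$. The divergence bounds below do not depend on $\eta$.

For $0\le\theta\le1/2$, the Kullback–Leibler (KL) divergence between bits of means $\theta$ and $-\theta$ is at most $3\theta^2$. By the chain rule and convexity, reversing the sign of one parameter contributes at most
$$3qT\theta^2\ \text{ in family I},\qquad 3\lambda T\theta^2\ \text{ in families II and IV}\tag{9}$$
to the divergence between the laws of the data.

If two systems have values more than $2\varepsilon$ apart, the estimator yields a test between them with both error probabilities at most $\delta$. By the Bretagnolle–Huber inequality [17], the divergence is then at least $\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$.

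**The term $\Gamma\kappa/\varepsilon^2$.** Use family I with $\theta_2=\pm\theta$ and all other $\theta_n=0$. With probability at least $1/4$, the realization is large and agent 2 survives. In that case the target always probes agent 2 and applies Lemma 3 to its sensor.

The robust values differ by at least $\theta\sqrt\Gamma/1120$. Take $\theta=3360\,\varepsilon/\sqrt\Gamma$, which is admissible for small $c$. Then (9) gives the bound.

**The term $\kappa\tau$.** Use family III with the same target, with $\theta_2=\pm1/(2\sqrt\Gamma)$ and all other $\theta_n=0$. The robust values differ by at least $1/2240\ge3\varepsilon$.

Start the data with beacon 1 at $-1$. With probability at least $(1-\lambda q)^T$, agent 2 is never probed, and on this event the two laws of the data agree. Hence $2\delta\ge(1-\lambda q)^T\ge e^{-2\lambda qT}$, which gives the bound.

**The term $\Gamma\chi\tau/\varepsilon^2$.** Use family II with parameter $\pm\theta$. Fast beacons have stationary mean $\pm\theta/4$. A sensor pointed at any dropped parent therefore has mean $\pm\theta/8$.

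For a large $W$ with $R_W\ge1$, choose in each exposed cell one survivor with a dropped parent, and point it at that parent. Distinct cells use independent phantoms, so Lemma 3 applies with $j=R_W$. The robust values differ by at least
$$\frac{\theta\sqrt\Gamma}{2240}\,\mathbb E\big[\sqrt{R_W}\,\mathbf 1\{W\text{ large}\}\big].$$

To bound this expectation, consider an edge $m\to n$ with $m\ne n$. Let $E_{mn}$ be the event that $m$ drops and $n$ survives. Then $\sqrt{R_W}\le\sum_{m\to n}\mathbf 1_{E_{mn}}$, and $\mathbb P(E_{mn})\le\mathbb P(R_W\ge1)\le\sqrt\chi$.

Given $E_{mn}$, the other agents still survive independently with probability at least $1/2$. By Hoeffding's inequality, $W$ fails to be large with conditional probability at most $e^{-N/8}$. Therefore
$$\mathbb E\big[\sqrt{R_W}\,\mathbf 1\{W\text{ not large}\}\big]\le N^2e^{-N/8}\sqrt\chi\le\tfrac12\sqrt\chi .$$
The gap is thus at least $\theta\sqrt{\chi\Gamma}/4480$. Take $\theta=13440\,\varepsilon/\sqrt{\chi\Gamma}$. The condition $\varepsilon\le c\sqrt{\chi/\bar R}$ makes this admissible for every $j\le\bar R$. Now (9) completes the proof of (a).

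**All realizations.** Let $k=\lceil N/4\rceil$. A greedy packing gives at least $e^{k/8}$ vectors in $\{\pm\theta\}^k$ with pairwise Hamming distance at least $k/4$. For any two of them, there is a set $\mathcal I$ of at least $k/8$ coordinates on which one vector is constantly $\theta$ and the other is constantly $-\theta$.

In family I, assign these vectors to $k$ fixed sensors and set the other $\theta_n$ to zero. The target probes the survivors among these $k$ agents and applies Lemma 3 to their sensors. To separate two vectors, drop exactly those of the $k$ agents that are outside $\mathcal I$.

In family IV, assign the vectors to the beacons $m_1,\dots,m_k$. The target points each $n_i$ at $m_i$ and applies Lemma 3 to the surviving $n_i$ whose $m_i$ has dropped. These sensors are independent because the slow beacons are independent under $\mu$. To separate two vectors, drop exactly the $m_i$ with $i\in\mathcal I$.

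In both families the target does not depend on the vector, and the separating realization is large. Take $\theta$ to be a sufficiently large constant times $\varepsilon/\sqrt{k\Gamma}$. Any two vectors then have values at least $3\varepsilon$ apart on some realization, so simultaneous estimates identify the vector.

By Fano's inequality [17], the largest pairwise divergence is at least $\frac78\cdot\frac k8-\ln2\ge k/16$. By (9), it is at most $3kqT\theta^2$ in family I and $3k\lambda T\theta^2$ in family IV. This gives the terms proportional to $N$.

Finally, averaging simultaneous estimates gives an estimate of the robust value for $B=(1/2,\dots,1/2)$. There $\chi\ge1/16$ and $\bar R=1$. Part (a) supplies the terms proportional to $\ln(1/\delta)$, after decreasing $c$. ∎

Under the hypotheses of Theorem 4(a), and for all sufficiently small $\varepsilon$, the minimax sample complexity of Problem 2 is therefore
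$$\Theta\!\left(\frac{\kappa+\chi\tau}{(1-\gamma)\,\varepsilon^2}\,\ln\frac1\delta\right),$$
with constants depending only on $\Delta$. Throughout the range $\varepsilon\le c\sqrt{\chi/\bar R}$, the full bound (3) matches Theorem 4(a) up to logarithmic factors. Part (b) shows that, for fixed local dimensions and small $\varepsilon$, Theorem 3(a) is optimal up to constants. It also shows that the uniform evaluation in Theorem 3(b) is optimal up to a logarithmic factor.

## 7 Conclusion

The robust value is not in general the value of a pre-dropout MDP with averaged rewards, but it can be estimated at the minimax rate from one pre-dropout trajectory. The leading cost is a sum of two terms. One pays for observing the agents' local transitions. The other, proportional to $\chi t_{\rm rel}$, pays for marginalizing the dropped agents, and it describes how the graph and the dropout probabilities affect the difficulty.

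Several questions remain open. Our lower bounds use centralized target policies, and local policies may be cheaper to evaluate. We have not determined the optimal dependence of Theorem 3(b) on $S$, $A$ and $\Delta$, or whether finding one near-optimal policy is easier than evaluating all policies. It would also be useful to remove the assumption that the graph is known.
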